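# When Imposing Concavity Hurts: The Partially Linear Model Under Constant Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=x\beta_0+f^*(z)+\varepsilon$, where $\varepsilon$ is Gaussian, $x$ is a bounded scalar, and $z$ ranges over a polytope in $(0,\infty)^q$ with $q=2$ or $3$. Tripathi showed that concavity of $f^*$ leaves the efficiency bound for $\beta_0$ unchanged, while homogeneity can lower it. We ask how the maximum likelihood estimator $\hat\beta$ under concavity behaves when $f^*$ also happens to be linearly homogeneous. If $f^*$ is $C^2$ with Hessian of rank $q-1$, and the design satisfies positivity and Lipschitz conditions, then $n^{2/(q+3)}(\hat\beta-\beta_0)$ converges in probability to a constant. This constant is nonzero unless $E(x|z)$ lies in a certain hyperplane, so $\hat\beta$ is in general not $n^{1/2}$ consistent. If homogeneity is imposed as well, maximum likelihood attains the smaller of the two bounds.

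*Key words and phrases.* Concave Regression, Constant Returns to Scale, Semiparametric Efficiency.

## 1. Introduction

The purpose of this paper is to find out whether a correct shape restriction can damage the estimate of a finite dimensional parameter. Tripathi (1997, 2000) computed the efficiency bounds for the partially linear model under concavity and under homogeneity, and found that only homogeneity helps. In his parametric examples, the constrained maximum likelihood estimator (m.l.e.) is irregular at the boundary of the constraint, but remains $n^{1/2}$ consistent. One may therefore expect concavity to be harmless at worst.

The profit functions that motivate his paper satisfy a curvature restriction and linear homogeneity together. The Hessian of such a function is singular everywhere but typically not zero, a case that falls outside his Example 4.1. We study this case with $q=2$ or $3$ variables, a polytopal support and a Hessian of rank $q-1$. We show that the m.l.e. under concavity has an error of exact order $n^{-2/5}$ when $q=2$, and $n^{-1/3}$ when $q=3$, unless $E(x|z)$ lies in a hyperplane. To first order this error is not random, and we give a variational formula for it. By contrast, the same estimator is efficient when the Hessian is negative definite and $E(x|z)$ is $C^2$.

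Earlier work on shape constrained least squares points the other way in low dimensions. With one argument, $n^{1/2}$ limit theory is available for the monotone partially linear model (Huang 2002), the convex single index model (Kuchibhotla, Patra and Sen 2023), and convex regression at a linear truth (Chen and Wellner 2016). The failures of multivariate convex regression that we know of concern estimation of the function in higher dimensions. See Kur, Gao, Guntuboyina and Sen (2024) and Cheng and Zhang (2026) for $q\ge5$. Wang (2026) shows that, under bounds on slopes or values, convex least squares attains the minimax rate exactly when $q\le3$. He also finds the order of the bias of Lipschitz regression at a linear function of maximal slope, which is the nearest analogue of our problem.

The failure found here occurs at a fixed smooth function, in the dimensions where least squares estimates the function well. It also affects an estimator used in practice. Johnson and Kuosmanen (2011) propose concave least squares for a logarithmic version of the model, and state that it is $n^{1/2}$ consistent and efficient. Theorem 4.3 shows that this cannot hold without conditions on $f^*$ or on the dependence between $x$ and $z$.

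Several of our devices have precedents. Bounding bias from below by adding curvature to the truth appears in Wang (2026), following Kur et al. (2024). Cheng and Zhang (2026) retain selected supporting planes and join fits made on separate cubes. Our limit argument follows the pattern of stochastic homogenization (Dal Maso and Modica 1986), with a truncation in the spirit of Acerbi and Fusco (1984). Obtaining a score equation by perturbing towards the truth is an idea of Nickl (2007).

Section 2 sets out the model, Section 3 explains the mechanism, and Section 4 states the main results. Section 5 shows how to recover efficiency. The proofs are in the appendices.

## 2. The Model and the Estimator

We start with an example that displays the results.

**Example 2.1 (Cobb–Douglas).** Let $z$ be uniform on $[1,2]^2$, and let $f^*(z)=z_1^{r_1}z_2^{r_2}$ with $r_1,r_2>0$. Let $x$ be $\log z_1$ plus an independent, bounded, nonconstant disturbance. If $r_1+r_2<1$, the m.l.e. under concavity is efficient. If $r_1+r_2=1$, its error multiplied by $n^{2/5}$ converges to a negative constant. □

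We observe $n$ i.i.d. copies of $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^q$, where
$$y=x\beta_0+f^*(z)+\varepsilon .$$

**Notation 2.1.** We write $\langle f,g\rangle_n=n^{-1}\sum_i f_ig_i$ for the empirical inner product, $\|\cdot\|_n$ for its norm, and $m(z)=E(x|z)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "W.p.a.1" means with probability approaching one. The Lipschitz norm is the sup norm plus the Lipschitz constant. □

The next assumption is in force throughout.

**Assumption 2.1.**

(i) $q\in\{2,3\}$. The support $Z\subset(0,\infty)^q$ of $z$ is a compact convex polytope, on which $z$ has a positive Lipschitz density.

(ii) $\varepsilon\sim N(0,\sigma^2)$ is independent of $(x,z)$, and $\sigma>0$.

(iii) $x$ is bounded, $m$ is Lipschitz, and $\Sigma_c=E[x-m(z)]^2>0$.

(iv) $f^*$ is concave and $C^2$ on a neighborhood of $Z$. □

**Definition 2.1 (M.l.e.).** An m.l.e. over a class $\mathcal F$ is a pair $(\hat\beta,\hat f)\in\mathbb R\times\mathcal F$ that minimizes $\|y-x\beta-f\|_n^2$ up to $o_p(1/n)$. □

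Put $u=(z_1/z_q,\dots,z_{q-1}/z_q)$, and let
$$m_h(z)=z_q\frac{E(xz_q|u)}{E(z_q^2|u)},\qquad \Sigma_h=E[x-m_h(z)]^2\ge\Sigma_c .$$
Tripathi's efficiency bounds are $\sigma^2/\Sigma_c$ under concavity and $\sigma^2/\Sigma_h$ under linear homogeneity. The first is attained when $f^*$ is curved in every direction.

**Theorem 2.1.** *Suppose that $\nabla^2f^*$ is negative definite on $Z$ and that $m$ is $C^2$. Then the m.l.e. over all concave functions satisfies $n^{1/2}(\hat\beta-\beta_0)\Rightarrow N(0,\sigma^2/\Sigma_c)$.*

*Proof.* See Appendix D. □

Our concern is the following case.

**Assumption 2.2 (Constant Returns).** $f^*$ is homogeneous of degree one, and $\nabla^2f^*$ has rank $q-1$ everywhere on $Z$. □

This is the largest rank that linear homogeneity allows. Cobb–Douglas and CES functions have it.

## 3. Prelude to the Main Results

Let Assumption 2.2 hold. Put $k=q-1$, $v=1/z_q$, $w=(u,v)$ and $a(w)=1/v$. The projective map $z\mapsto w$ takes $Z$ onto a polytope $\Omega$. Let $\pi$ be the density of $w$, and $U$ the range of $u$. Functions of $z$ will also be regarded as functions of $w$.

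Write $f(z)=a(w)\varphi(w)$. Perspective transformations preserve concavity, so $f$ is concave on $Z$ if and only if $\varphi$ is concave on $\Omega$. Moreover, $f$ is linearly homogeneous if and only if $\varphi$ does not depend on $v$. Hence $f^*=a\varphi^*(u)$, and $H(u)=-\nabla^2\varphi^*(u)$ is positive definite.

**Remark 3.1 (Heuristics).** The curvature in $u$ allows the fit to move by about $N^{-2}$, independently, on each wedge of rays of width $1/N$. The noise level in a wedge is $(N^k/n)^{1/2}$. The two agree when
$$N=n^{1/(k+4)},\qquad \rho=N^{-2}. \tag{3.1}$$
Along a ray $f^*$ has no curvature, so each wedge is a boundary problem like Tripathi's Example 3.2: the fit can bend one way only. The $N^k$ errors, each of size $\rho$, therefore do not cancel. □

To describe the limit we magnify a group of wedges. Fix a compact interval $V\subset(0,\infty)$ whose interior contains the range of $v$.

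**Definition 3.1 (Local Problem).** For $L\ge1$ and $u\in U$, let $G_L(u)$ consist of the functions $g(s,v)$ on $\mathbb R^k\times V$ such that $|g|\le L$, $g$ vanishes for $s$ outside a compact subset of $(0,L)^k$, and $g-\frac12s'H(u)s$ is concave. Let $\mu_u$ be the measure $\pi(u,v)\,ds\,dv$ on $[0,L]^k\times V$, and let $W_u$ be Gaussian white noise with intensity $\mu_u$. For $h$ continuous on $\Omega$, set
$$\Lambda_L(h)=L^{-k}\int_U E\sup_{g\in G_L(u)}\Big\{2\sigma W_u(ag)-\int\big(a^2g^2+2h(u,v)\,ag\big)\,d\mu_u\Big\}\,du,$$
and $\Lambda(h)=\lim_{L\to\infty}\Lambda_L(h)$. □

Lemma C.1 shows that this limit exists and is finite.

## 4. The Failure of Maximum Likelihood

**Condition 4.1.** $m$ is $C^2$, and $z'\nabla^2m(z)z$ is nonpositive on $Z$ and not identically zero. □

That is, $m$ is concave along rays and is not affine along all of them. The convex case follows by changing the sign of $x$.

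**Theorem 4.1 (Order and Sign).** *Let Assumption 2.2 and Condition 4.1 hold. Let $\mathcal F$ be a convex set of concave functions that contains every concave $f$ with $f-f^*$ sufficiently small in $C^2$ norm. Then the m.l.e. over $\mathcal F$ satisfies, w.p.a.1,*
$$c\le n^{2/(q+3)}(\beta_0-\hat\beta)\le C .$$

*Proof.* See Appendix B. □

This covers the cone of all concave functions. It also covers Tripathi's class with bounded values, gradients and Hessians, provided those bounds are slack at $f^*$. Our main result dispenses with Condition 4.1 and identifies the limit.

**Theorem 4.2 (Limit Theorem).** *Let Assumption 2.2 hold. Let $\mathcal F$ be a set of concave functions that contains every concave $f$ with $f-f^*$ sufficiently small in Lipschitz norm. Then the m.l.e. over $\mathcal F$ satisfies*
$$n^{2/(q+3)}(\hat\beta-\beta_0)\xrightarrow{p} b=\arg\min_t\,\{t^2Ex^2-\Lambda(tm)\}.$$
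*Furthermore, there is a nonzero square integrable function $B(z)$, depending only on $f^*$, $\sigma$ and the law of $z$, such that*
$$b=-\frac{E[B(z)m(z)]}{\Sigma}\qquad\text{for some }\Sigma\in[\Sigma_c,\Sigma_h]. \tag{4.1}$$
*The function $B$ is orthogonal to the linearly homogeneous functions, and $E[Bm]>0$ under Condition 4.1.*

*Proof.* See Appendix C. □

**Remark 4.1.** (i) If $E[Bm]\ne0$, any interval centered at $\hat\beta$ with length $O_p(n^{-1/2})$ has coverage tending to zero.

(ii) If the partial derivatives of $f^*$ are positive, imposing monotonicity as well leaves $b$ unchanged. □

Now consider the model $\log y=x\beta_0+\log f^*(z)+\varepsilon$ of Johnson and Kuosmanen (2011). Their estimator minimizes $\|\log y-x\beta-\log f\|_n^2$ over $\beta$ and over positive, nondecreasing, concave $f$.

**Theorem 4.3.** *In this model, let $f^*$ satisfy Assumption 2.2 and be positive, with positive partial derivatives. Let $m$ be $C^2$, and let $z'\nabla^2m(z)z+2z'\nabla m(z)$ have one sign and not be identically zero. Then, w.p.a.1,*
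$$c\le n^{2/(q+3)}|\hat\beta-\beta_0|\le C.$$
*The normal law of $\varepsilon$ may be replaced by any centered, nondegenerate, sub-Gaussian law.*

*Proof.* See Appendix B. □

The condition on $m$ holds, for instance, when $E(x|z)$ increases linearly with the inputs. Normal–half-normal errors are covered, since their mean only rescales $f^*$.

## 5. Efficient Estimation Under Homogeneity

Imposing the second restriction removes the problem.

**Theorem 5.1.** *Under Assumption 2.2, the m.l.e. over all concave and linearly homogeneous functions satisfies $n^{1/2}(\hat\beta-\beta_0)\Rightarrow N(0,\sigma^2/\Sigma_h)$.*

*Proof.* See Appendix D. □

An investigator who is unwilling to impose homogeneity can keep the concave fit and partial out $z$, in the manner of Robinson (1988).

**Theorem 5.2.** *Let Assumption 2.2 hold, and let $\hat f$ be the m.l.e. over all concave functions. Let $\hat m$ be computed from the $(x_i,z_i)$ alone, with $\|\hat m-m\|_n=o_p(n^{-1/6})$. Then*
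$$\tilde\beta=\frac{\langle y-\hat f,\,x-\hat m\rangle_n}{\langle x,\,x-\hat m\rangle_n}$$
*satisfies $n^{1/2}(\tilde\beta-\beta_0)\Rightarrow N(0,\sigma^2/\Sigma_c)$.*

*Proof.* See Appendix D. □

## 6. Conclusion

Concavity does not change the efficiency bound, but under constant returns it can change the rate of the m.l.e., already with two inputs. Under our assumptions, the efficient rate is recovered by imposing homogeneity too, or by partialling out. We have not determined the exact rate when $E[Bm]=0$, nor treated supports with curved boundaries.

## Appendix A. A Maximal Inequality

This appendix works in a slightly more general setting. Let $y=x\beta_0+a(w)\varphi^*(u)+\varepsilon$, where $w$ has a density bounded above and away from zero on a polytope $\Omega\subset\mathbb R^q$, with $q\le3$. Here $u$ consists of the first $k$ coordinates of $w$, with $1\le k\le q$. The function $\varphi^*$ is concave and $C^2$, $a$ is positive and continuous, and $\varepsilon$ is centered and sub-Gaussian.

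Define $N$ and $\rho$ by (3.1), so that $n\rho^2=N^k$. Call $g$ *admissible* if $\varphi^*+\rho g$ is concave on $\Omega$. For a parallelepiped $D$, let $|D|$ be its volume and $\lambda D$ its dilation about its center.

**Boxes.** $\Omega$ is a finite union of parallelepipeds, which may overlap. To see this, triangulate $\Omega$. A point of a simplex whose largest barycentric coordinate is $\lambda_0$ lies in a grid cube of side $1/(q^2+q)$ in the coordinates $\lambda_1,\dots,\lambda_q$, and this cube lies in the simplex.

Identify each parallelepiped with $[0,1]^q$. Partition $(0,1)$ by quartering the intervals $[2^{-l-1},2^{-l}]$, $l\ge1$, and their mirror images. Call the products of these intervals *boxes*. The boxes $D$ cover $\Omega$ up to a null set. The sets $5D$ lie in $\Omega$ and have bounded overlap, and $\sum_D|D|^\theta<\infty$ for every $\theta>0$.

**Cells.** Discard the boxes with $n|D|<N^{1/2}$. For each remaining box, put $\nu_D=\lceil(n|D|)^{1/(k+4)}\rceil$, and let $T$ map $[-1,1]^q$ affinely onto $D$. Choose an orthonormal basis such that $u\circ T$ is constant along its last $q-k$ vectors. Tile $\mathbb R^q$ by rectangles with side $1$ along these vectors and side $1/\nu_D$ along the others. The *cells* of $D$ are the images under $T$ of the tiles that meet $[-1,1]^q$.

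Every cell $R$ of $D$ satisfies $3R\subset5D$, since $2\sqrt q<4$. The sets $3R$ have bounded overlap, $u$ varies by at most $C/\nu_D$ on $3R$, and $n|R|\asymp\nu_D^4$. A box has at most $CN^k|D|^{k/(k+4)}$ cells, each of volume at least $cN^{-k}|D|^{4/(k+4)}$. So if a family $\mathcal R$ of cells has total volume $|\mathcal R|=\sum_{R\in\mathcal R}|R|$, then
$$N^{-k}\#\mathcal R\le C\sum_D\min\big\{|D|^{k/(k+4)},\ |\mathcal R|\,|D|^{-4/(k+4)}\big\}. \tag{A.1}$$
The right side is bounded, and it tends to zero with $|\mathcal R|$.

Assign each $w_i$, by a fixed rule, to a cell that contains it, if there is one. The expected number of unassigned points is at most $CN^{1/2}\sum_D(n|D|)^{1/20}=o(N^k)$, because $n\le N^7$. Let $I(\mathcal R)$ index the points that are unassigned or are assigned to a cell of $\mathcal R$.

**Lemma A.1.** *Given $w_1,\dots,w_n$, let $e_1,\dots,e_n$ be independent, centered and uniformly sub-Gaussian. There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, w.p.a.1, the following hold uniformly over admissible $g$ and families $\mathcal R$.*

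(i) $\sum_R|R|\sup_{2R}g^2\le C(1+\|g\|_n^2)$, *the sum being over all cells.*

(ii) $\#I(\mathcal R)/n\le C|\mathcal R|+o(1)$.

(iii) $N^2n^{-1}\big|\sum_{i\in I(\mathcal R)}e_ig(w_i)\big|\le\{\omega(|\mathcal R|)+o(1)\}(1+\|g\|_n)$.

*In particular, $|\langle e,g\rangle_n|\le C\rho(1+\|g\|_n)$.*

*Proof.* Identify $3R$ with $[-3,3]^q$, and cut it into cubes of side $1/4$. The number $n|R|$ is at least a positive power of $n$. By Chernoff's bound, w.p.a.1 every such cube, for every $R$, contains between $cn|R|$ and $Cn|R|$ sample points. This gives (ii).

Let $\varphi=\varphi^*+\rho g$, and let $l_R$ be the tangent plane of $\varphi^*$ at the center of $R$. On $3R$ we have $|\varphi^*-l_R|\le C\nu_D^{-2}\le C(n|R|)^{-1/2}$. Put
$$t_R^2=\frac{C}{n|R|}\Big(1+\rho^2\sum_{w_i\in3R}g(w_i)^2\Big).$$
For $C$ large, $|\varphi^*-l_R|\le t_R$ on $3R$, and each small cube contains a point at which $|\varphi-l_R|\le t_R$.

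The convex hull of these points contains $[-11/4,11/4]^q$, so $\varphi-l_R\ge-t_R$ there. If $w\in2R$ and $w'$ is the chosen point in its cube, concavity along $w,\,w',\,2w'-w$ gives $(\varphi-l_R)(w)\le3t_R$. Hence $|\varphi-l_R|\le3t_R$ and $\rho|g|\le4t_R$ on $2R$. By bounded overlap and (A.1),
$$\sum_Rn|R|t_R^2\le CN^k(1+\|g\|_n^2). \tag{A.2}$$
This proves (i).

Next let $\Xi_R=(n|R|)^{-1/2}\sup_\psi|\sum e_i\psi(w_i)|$. The sum is over the points assigned to $R$, and the supremum is over concave $\psi$ on $2R$ with $|\psi|\le1$. On $R$ these functions have sup norm $\epsilon$-entropy at most $C\epsilon^{-q/2}$ (Bronshtein 1976). Dudley's inequality bounds the sub-Gaussian norm of such a supremum by the integral of the square root of the entropy (van der Vaart and Wellner 1996, Section 2.2). This integral is finite for $q\le3$.

So, given a design with the counts above, the $\Xi_R$ are independent with bounded eighth moments. By Chebyshev's inequality, $\sum_R\Xi_R^4\le CN^k$ w.p.a.1. Both $\varphi-l_R$ and $\varphi^*-l_R$ are concave. The assigned points therefore contribute to (iii) at most
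$$4N^{-k}\sum_{R\in\mathcal R}\Xi_R(n|R|)^{1/2}t_R\le C(N^{-k}\#\mathcal R)^{1/4}(1+\|g\|_n),$$
by Hölder's inequality and (A.2). Now use (A.1). The unassigned points have $\sum e_i^2=o_p(N^k)$, so by Cauchy–Schwarz they contribute $o_p(1)\|g\|_n$. □

Write $\beta=\beta_0+\rho t$, $f=f^*+\rho ag$ and $\xi=x-m(z)$. Up to $o_p(1)$, an m.l.e. $(\hat t,\hat g)$ minimizes
$$Q_n(t,g)=\|tx+ag\|_n^2-2N^2\langle\varepsilon,tx+ag\rangle_n$$
over its class. Define
$$J_n^h(g)=2N^2\langle\varepsilon,ag\rangle_n-\|ag\|_n^2-2\langle h,ag\rangle_n .$$
Apply Lemma A.1 with $e=a\xi$, and note that $N^2n^{-1/2}\to0$. Uniformly in $t$ and admissible $g$,
$$Q_n(t,g)=t^2Ex^2-J_n^{tm}(g)+o_p(1)(1+t^2+\|g\|_n^2). \tag{A.3}$$
With a remainder of the same form, this equals $t^2\Sigma_c+\|tm+ag\|_n^2-2N^2\langle\varepsilon,ag\rangle_n$. By Lemma A.1 with $e=a\varepsilon$, we get $Q_n(t,g)\ge c(t^2+\|g\|_n^2)-C$ w.p.a.1. Since $Q_n(0,0)=0$, an m.l.e. over any class of concave functions that contains the truth satisfies
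$$|\hat t|+\|\hat g\|_n\le C\quad\text{w.p.a.1.} \tag{A.4}$$

## Appendix B. Proofs of Theorems 4.1 and 4.3

*Proof.* [Theorem 4.1] The upper bound is (A.4). For the lower bound, let $\gamma=m/a$. Then $\partial_v^2\gamma=v^{-1}z'\nabla^2m(z)z$. This is nonpositive on $\Omega$, and at most $-c$ on some cube $\Omega_0\subset\Omega$.

Fix a smooth nonzero function $\theta$ supported in $(0,1)^q$, and a large constant $S$. The constants $c,C,\kappa$ below do not depend on $S$. Place in $\Omega_0$ at least $cN^kS^{1/2}$ translates $\theta_j$ of $\theta(Nu,S^{1/2}v)$ with disjoint supports. Set
$$\Theta=\kappa\sum_j\operatorname{sign}\big(\langle\varepsilon,a\theta_j\rangle_n\big)\,\theta_j,\qquad g^\circ=S\gamma-v^2+\Theta .$$

In the variables $(s,v)=(Nu,v)$, the Hessian of $N^2\varphi^*+S\gamma-v^2$ is
$$\operatorname{diag}\big(-H(u),\ S\partial_v^2\gamma-2\big)+O(S/N).$$
For large $n$ this is negative definite on $\Omega$, and at most $-c\operatorname{diag}(I_k,S)$ on $\Omega_0$. The Hessian of $\Theta$ vanishes off $\Omega_0$ and is at most $C\kappa\operatorname{diag}(I_k,S)$. Also, $\rho ag^\circ$ has $C^2$ norm at most $C\kappa+o(1)$ in the original variables. So for small $\kappa$ and large $n$ we have $f^*+\rho ag^\circ\in\mathcal F$.

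Given the design, the variables $X_j=N^2\langle\varepsilon,a\theta_j\rangle_n$ are independent. W.p.a.1 their standard deviations are all of order $N^{-k}S^{-1/4}$, and $EX_j^4\le C(EX_j^2)^2$. By Hölder's inequality, $E|X_j|\ge c(EX_j^2)^{1/2}$. Chebyshev's inequality then gives, w.p.a.1,
$$N^2\langle\varepsilon,a\Theta\rangle_n=\kappa\sum_j|X_j|\ge cS^{1/4}. \tag{B.1}$$

Compare the m.l.e. with the feasible pair $(\hat t-\tau S,\ (1-\tau)\hat g+\tau g^\circ)$, where $\tau=S^{-2}$. This changes $\hat tx+a\hat g$ by $\tau\Delta$, where
$$\Delta=-S\xi+a(\Theta-v^2-\hat g),\qquad \|\Delta\|_n\le CS .$$
Put $d=\hat tx+a\hat g-N^2\varepsilon$. Near minimality gives $2\tau\langle d,\Delta\rangle_n+\tau^2\|\Delta\|_n^2\ge-o_p(1)$. Hence $\langle d,\Delta\rangle_n\ge-C$ w.p.a.1.

On the other hand, Lemma A.1, (A.4) and (B.1) give
$$\langle d,\xi\rangle_n=\hat t\,\Sigma_c+o_p(1),\qquad \langle d,a(\Theta-v^2-\hat g)\rangle_n\le C-cS^{1/4}.$$
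So $S\Sigma_c\hat t\le C-cS^{1/4}$ w.p.a.1. Choose $S$ to make the right side negative. □

*Proof.* [Theorem 4.3] We have $\log f=\log z_q+\log\varphi(w)$, and $\log\varphi$ is concave. After subtracting $\log z_q$ we are in the setting of Appendix A, with $a=1$ and true function $\log\varphi^*(u)$. The class of functions $\log\varphi$ is convex, because weighted geometric means preserve positivity, concavity and monotonicity.

Take $\gamma=m$. Then $\partial_v^2\gamma=v^{-2}(z'\nabla^2m\,z+2z'\nabla m)$, which we may assume nonpositive by changing the sign of $x$. Only the feasibility of $g^\circ$ needs a new check. For fixed $S$, the Hessian of $N^2\varphi^*e^{\rho g^\circ}$ in $(s,v)$ is
$$\operatorname{diag}(-H(u),0)+\varphi^*\nabla^2g^\circ+o(1).$$
As above, this is negative definite for small $\kappa$ and large $n$. The gradient of $f^*e^{\rho g^\circ}$ in $z$ converges uniformly to $\nabla f^*$, so monotonicity holds too. The rest of the previous proof, which did not use normality, is unchanged. □

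## Appendix C. Proof of the Limit Theorem

Let $M_n(h)$ be the supremum of $J_n^h$ over admissible functions. Since $J_n^h$ is concave and vanishes at zero, $J_n^h((1-\eta)g)\ge(1-\eta)J_n^h(g)$ for $0<\eta<1$.

**Lemma C.1.** *For continuous $h$, the limit $\Lambda(h)$ exists and is finite, and $M_n(h)\to\Lambda(h)$ in probability. For each $\eta>0$ there is, w.p.a.1, an admissible $g$ such that $J_n^h(g)\ge\Lambda(h)-\eta$, $|g|\le C_\eta$, and $\rho g$ has Lipschitz norm at most $C_\eta/N$.*

*Proof.* Write $J=J_n^h$ and $M_n=M_n(h)$, and extend $h$ continuously beyond $\Omega$.

*Step 1: independent blocks.* A *block* is a cube $u_0+[0,L/N]^k\subset U$ with $u_0\in(L/N)\mathbb Z^k$. On a block put $s=N(u-u_0)$. Call $g$ *patched* if it vanishes off the blocks and is given on each block by an element of $G_L(u_0)$. Let $M_{n,L}$ be the supremum of $J$ over patched functions.

Because $H$ is continuous and positive definite, $N^2\varphi^*+\frac12(1-\eta)s'H(u_0)s$ is concave on every block for large $n$. Concavity is a local property, so $(1-\eta)g$ is admissible whenever $g$ is patched. Thus, for large $n$,
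$$M_n\ge(1-\eta)M_{n,L}. \tag{C.1}$$

We have $M_{n,L}=N^{-k}\sum\Upsilon$, with one term for each block. Given the design, the terms are independent. Each is distributed as the supremum in Definition 3.1, with class $G_L(u_0)$, function $h(u_0+s/N,v)$, and measure
$$\mu=N^{-4}\sum_{u_i\in\text{block}}\delta_{(s_i,v_i)} .$$

On the range of $v$, the functions in $\bigcup_uG_L(u)$ are uniformly Lipschitz, with sup norm entropy $O(\epsilon^{-q/2})$. Dudley's inequality gives $E(\Upsilon^2|\text{design})\le C_L(1+|\mu|)^2$, where the total mass $|\mu|$ has bounded second moment. Hence $M_{n,L}-E(M_{n,L}|\text{design})\to0$ in probability.

The conditional mean of $\Upsilon$ is continuous in the measure (weakly), the function $h$ (uniformly) and the matrix $H$. Indeed, the expected maximum over a finite net is a continuous function of finitely many means and covariances, and Dudley's inequality bounds the error of the net uniformly. A small change of $H$ is absorbed by multiplying the class by a factor close to one.

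For $u\in\operatorname{int}U$, the measure $\mu$ of the block containing $u$ converges weakly to $\mu_u$ in probability. This is because the integral of a continuous function has the right limiting mean, and variance $O(N^{-4})$. The second moment bound and dominated convergence in $u$ now give
$$M_{n,L}\xrightarrow{p}\Lambda_L(h). \tag{C.2}$$

*Step 2: changes on few cells.* It remains to reverse (C.1). We work on the event of Lemma A.1 for $e=a\varepsilon$. There is a constant $K$ such that $M_n\le K$, and $\|g\|_n\le K$ for every admissible $g$ with $J(g)\ge0$.

Let $g,g'$ be admissible with $\|g\|_n\le K+1$, and let $\lambda\ge1$ be bounded independently of $n$. Suppose that
$$g'(w_i)=g(w_i)\ \text{ for } i\notin I(\mathcal R),\qquad g'^2\le g^2+\lambda^2,\qquad \lambda^2|\mathcal R|\le\zeta. \tag{C.3}$$
By Lemma A.1(ii), passing from $g$ to $g'$ raises $\|g\|_n^2$ and $\|ag\|_n^2$ by at most $C\zeta+o(1)$. By (ii) and (iii), the two linear terms of $J$ change by at most $C(\omega(\zeta)+\zeta^{1/2})+o(1)$. So, given $\eta$, we can fix $\zeta>0$ such that for large $n$, (C.3) implies
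$$J(g')\ge J(g)-\eta,\qquad \|g'\|_n\le\|g\|_n+1 .$$

*Step 3: truncation.* Let $g$ be admissible with $J(g)\ge0$, and put $\tau_R=\sup_{2R}|g|$. By Lemma A.1(i),
$$\sum_{j\ge1}4^j\sum_{R:\,\tau_R>2^j}|R|\le\tfrac43\sum_R|R|\tau_R^2\le C .$$
So there is a $j_0$, independent of $g$ and $n$, such that some $\lambda\in\{2,4,\dots,2^{j_0}\}$ satisfies $\lambda^2\sum_{\tau_R>\lambda}|R|\le\zeta/2$.

Fix finitely many boxes such that the cells of all other boxes have total volume at most $4^{-j_0}\zeta/2$. Call a cell *good* if it belongs to one of these boxes and $\tau_R\le\lambda$. The family $\mathcal R$ of the remaining cells has $\lambda^2|\mathcal R|\le\zeta$.

For each point $w$ of a good cell, let $l_w$ be a supporting plane of $\varphi^*+\rho g$ at $w$. Define $g_1$ on $U\times V$ by
$$\varphi^*+\rho g_1=\min\big\{\varphi^*+\rho\lambda,\ \inf_w l_w\big\}.$$
The right side is concave. On $\Omega$ we have $\min(g,\lambda)\le g_1\le\lambda$, and $g_1=g$ on the good cells.

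We next bound $g_1$ from below, with constants that may depend on the chosen boxes. If $w=(u,v)$ lies in a good cell $R$, then $2R$ contains every $(u',v')$ with $|u'-u|\le c/N$ and $|v'-v|\le c$. On this set $l_w\ge\varphi^*-\rho\lambda$, while $l_w(w)\le\varphi^*(u)+\rho\lambda$. It follows that
$$|\nabla_ul_w-\nabla\varphi^*(u)|\le C\lambda/N,\qquad|\partial_vl_w|\le C\lambda\rho .$$
By strong concavity of $\varphi^*$, for all $(u',v')\in U\times V$,
$$l_w(u',v')-\varphi^*(u')\ge-C\lambda\rho-C\lambda|u'-u|/N+c|u'-u|^2\ge-C\lambda^2\rho .$$
Thus $|g_1|\le A$ for a constant $A\ge1$ independent of $g$ and $n$. Step 2 gives $J(g_1)\ge J(g)-\eta$ and $\|g_1\|_n\le K+1$.

*Step 4: separating the blocks.* Let $L\ge A$ be large. Choose a smooth function $0\le\chi\le1$ with compact support in $(0,L)^k$, equal to one at distance at least $L^{1/2}$ from the boundary, and with $|\nabla^2\chi|\le C/L$. Put $g_2=0$ off the blocks, and on each block put
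$$g_2=(1-\eta)\min\{g_1+A(1-\chi(s)),\ A\chi(s)\}.$$
Then $|g_2|\le A$. Also $g_2=0$ where $\chi=0$, and $g_2=(1-\eta)g_1$ where $\chi=1$.

Let $P$ denote either $N^2\varphi^*$ or $-\frac12s'H(u_0)s$. On a block, $P+g_2$ is the minimum of
$$(1-\eta)(N^2\varphi^*+g_1)+\big[P-(1-\eta)N^2\varphi^*+(1-\eta)A(1-\chi)\big]$$
and $\big[P+(1-\eta)A\chi\big]$. Both brackets are functions of $s$ with Hessian at most $(-c\eta+CA/L+o(1))I_k$. So for large $L$, and then large $n$, the function $g_2$ is both admissible and patched.

Let $\mathcal R'$ consist of the cells that meet the set where $\chi<1$ or $u$ is in no block. On a cell of a fixed box $D$, $u$ varies by at most $C_D/N$. The cells of $D$ in $\mathcal R'$ therefore have total volume at most
$$\min\{5^q|D|,\ C(L^{1/2}+C_D)/L+o(1)\}.$$
By dominated convergence over $D$, we have $A^2|\mathcal R'|\le\zeta$ for large $L$ and then large $n$. Step 2, applied to $(1-\eta)g_1$ and $g_2$, gives $J(g_2)\ge(1-\eta)J(g)-2\eta$. Hence, for every sufficiently large $L$, w.p.a.1,
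$$M_{n,L}\ge(1-\eta)M_n-2\eta. \tag{C.4}$$

By (C.1), (C.2) and (C.4), both $M_n$ and $\Lambda_L(h)$ converge to $\sup_L\Lambda_L(h)\le K$. For the last assertion of the lemma, multiply a nearly optimal patched function by a factor close to one. □

**Lemma C.2.** *Both $\Lambda$ and $\Gamma(h)=Eh^2-\Lambda(h)$ are convex, and $\Gamma(h+a\alpha)=\Gamma(h)$ for every smooth function $\alpha(u)$. There is a square integrable $B$ such that, for all continuous $h$,*
$$0\le\Lambda(h)-\Lambda(0)+2E[Bh]\le Eh^2. \tag{C.5}$$

*Proof.* $M_n$ is a supremum of affine functions of $h$. Also
$$\|h\|_n^2-M_n(h)=\inf_g\{\|ag+h\|_n^2-2N^2\langle\varepsilon,ag\rangle_n\}$$
is a partial infimum of a jointly convex function. Both convexity claims follow in the limit.

For large $n$, $g'=(1-\eta)(g-\alpha)$ is admissible whenever $g$ is, and
$$ag'+h+a\alpha=(1-\eta)(ag+h)+\eta(h+a\alpha).$$
Since $N^2\langle\varepsilon,a\alpha\rangle_n=o_p(1)$, we get $\Gamma(h+a\alpha)\le(1-\eta)\Gamma(h)+\eta E(h+a\alpha)^2$. Let $\eta\to0$. The reverse inequality follows on using $-\alpha$.

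Finally, let $d_n\in\mathbb R^n$ be the projection of $N^2\varepsilon$ on the closure of $\{ag:g\text{ admissible}\}$. Then $J_n^0(g)\le M_n(0)-\|ag-d_n\|_n^2$. Therefore $\|d_n\|_n^2\le M_n(0)$, and
$$0\le M_n(h)-M_n(0)+2\langle h,d_n\rangle_n\le\|h\|_n^2 .$$
Replace $h$ by $\tau h$, divide by $\tau$, and let $n\to\infty$ and then $\tau\downarrow0$. This shows that $\langle h,d_n\rangle_n$ converges in probability to a constant. The constant is linear in $h$ and bounded by $C(Eh^2)^{1/2}$, so it equals $E[Bh]$ for some square integrable $B$. □

*Proof.* [Theorem 4.2] Let
$$Q(t)=t^2Ex^2-\Lambda(tm)=t^2\Sigma_c+\Gamma(tm).$$
This is strongly convex, so it has a unique minimizer $b$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard 1991), and this applies to $t\mapsto M_n(tm)$. By (A.3) and (A.4), $Q_n(\hat t,\hat g)\ge Q(\hat t)-o_p(1)$.

Lemma C.1 with $h=bm$ supplies, w.p.a.1, a function $g$ with $f^*+\rho ag\in\mathcal F$ and $Q_n(b,g)\le Q(b)+\eta+o_p(1)$. Since $\eta$ is arbitrary, $\hat t\to b$ in probability.

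By Lemma C.2, $Q(t)-t^2E(x-a\alpha)^2=-\Lambda(t(m-a\alpha))$ is concave for smooth $\alpha$. Letting $a\alpha\to m_h$ in mean square shows that $Q-t^2\Sigma_h$ is concave. As $Q-t^2\Sigma_c$ is convex, $Q$ is differentiable, and the difference quotients of $Q'$ lie in $[2\Sigma_c,2\Sigma_h]$. Now $Q'(b)=0$, and $Q'(0)=2E[Bm]$ by (C.5). This proves (4.1).

The function $t\mapsto\Gamma(ta\alpha)$ is constant, so (C.5) gives $E[Ba\alpha]=0$. Thus $B$ is orthogonal to the linearly homogeneous functions.

Lastly, let $m$ be any function satisfying Condition 4.1, for example $-|z|^2$. Take $x$ to be $m(z)$ plus an independent random sign, which does not affect $B$. Theorem 4.1 for the class of all concave functions gives $b<0$. Hence $E[Bm]>0$, and in particular $B\ne0$. □

## Appendix D. Proofs of the Efficiency Results

*Proof.* [Theorems 2.1 and 5.1] For Theorem 2.1, apply Appendix A with $k=q$, $w=z$ and $a=1$, and put $m_0=m$. For Theorem 5.1, use the coordinates of Section 3 and put $m_0=m_h$. In both cases $\rho^2=o(n^{-1/2})$.

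Let $\tilde x=x-m_0$, $\Delta=\hat f-f^*$ and $r=y-x\hat\beta-\hat f$. By (A.4) and Lemma A.1,
$$|\hat\beta-\beta_0|+\|\Delta\|_n=O_p(\rho),\qquad\langle r,\Delta\rangle_n=O_p(\rho^2).$$

We also have $\langle\tilde x,\Delta\rangle_n=O_p(\rho^2)$. For Theorem 2.1 this is Lemma A.1. For Theorem 5.1, draw $v_i'$ afresh from the law of $v$ given $u_i$. The variables $a(w_i)\tilde x_i$ are bounded, and are independent and centered given the design $(u_i,v_i')$. Since $\hat g$ depends only on $u$, the lemma applies with that design.

Next we find functions $m_n$ and numbers $\delta_n$ such that $f^*+s\,m_n$ is feasible for $|s|\le c\delta_n$, and
$$\rho^2/\delta_n=o(n^{-1/2}),\qquad\rho\|m_n-m_0\|_n=o_p(n^{-1/2}). \tag{D.1}$$
For Theorem 2.1 take $m_n=m$ and $\delta_n=1$.

For Theorem 5.1 write $m_h=a\alpha(u)$, where $\alpha=\int ma\pi\,dv/\int a^2\pi\,dv$. The limits of integration are continuous and piecewise affine in $u$. Rescaling the interval to $[0,1]$ shows that $\alpha$ is Lipschitz. Extend $\alpha$ to a compactly supported Lipschitz function, and let $\alpha_\delta$ be its mollification by an even kernel of width $\delta$. Then $|\nabla^2\alpha_\delta|\le C/\delta$, and $\|\alpha_\delta-\alpha\|_{L^2}=o(\delta)$ by Plancherel's theorem and dominated convergence. Let $N\delta_n\to\infty$ so slowly that $N\|\alpha_{\delta_n}-\alpha\|_{L^2}\to0$, and put $m_n=a\alpha_{\delta_n}$. Since $N^{-3}\le n^{-1/2}$ for $k\le2$, (D.1) holds.

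Fix $\tau>0$. Let $d=\pm\tau n^{-1/2}$ and $\eta=|d|/(c\delta_n)$, so that $\eta\rho^2=o(1/n)$ and $\eta\to0$. The pair
$$\big(\hat\beta+d,\ (1-\eta)\hat f+\eta f^*-d\,m_n\big)$$
is feasible, and its residual is $r-d(x-m_n)+\eta\Delta$. Near minimality gives
$$2d\langle r,x-m_n\rangle_n\le Cd^2+o_p(1/n).$$
As $\tau$ and the sign of $d$ are arbitrary, $\langle r,x-m_n\rangle_n=o_p(n^{-1/2})$. By (D.1) and the independence of $\varepsilon$ and $z$, we may replace $m_n$ by $m_0$. Substituting $r=\varepsilon-x(\hat\beta-\beta_0)-\Delta$ gives
$$(\hat\beta-\beta_0)\langle x,\tilde x\rangle_n=\langle\varepsilon,\tilde x\rangle_n+o_p(n^{-1/2}).$$
Since $Ex\tilde x=E\tilde x^2$, both theorems follow. □

*Proof.* [Theorem 5.2] With $\Delta=\hat f-f^*$,
$$(\tilde\beta-\beta_0)\langle x,x-\hat m\rangle_n=\langle\varepsilon-\Delta,\ \xi+m-\hat m\rangle_n .$$
Here $\rho\le n^{-1/3}$. By Lemma A.1 and (A.4), $\langle\Delta,\xi\rangle_n=O_p(\rho^2)$ and $\langle\Delta,m-\hat m\rangle_n=o_p(n^{-1/2})$. Since $\hat m$ is independent of the errors, $\langle\varepsilon,m-\hat m\rangle_n=o_p(n^{-1/2})$. The right side is therefore $\langle\varepsilon,\xi\rangle_n+o_p(n^{-1/2})$, while $\langle x,x-\hat m\rangle_n\to\Sigma_c$ in probability. □
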